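# Polynomial Identification of Substitutable Context-free Languages by Real-time Deterministic Pushdown Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Eyraud proved that substitutable context-free languages can be learned from positive data, by a learner whose grammars are in general ambiguous. We show that the same data yield a deterministic parser. Every substitutable context-free language is accepted by a deterministic pushdown automaton that makes exactly one move per input letter, and whose size is polynomial in the size and thickness of any grammar for the language. The automaton can be built in polynomial time from any positive sample containing Clark and Eyraud's characteristic set. It follows that unambiguous grammars of polynomial size can be learned for these languages. The results extend to the $k,\ell$-substitutable context-free languages for fixed $k$ and $\ell$. Two exponential lower bounds for real-time automata show that thickness cannot be dropped, and that substitutability cannot be replaced by the NTS property.

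**Keywords:** grammatical inference, substitutability, positive data, deterministic pushdown automata, descriptional complexity

## 1. Introduction

A learner for regular languages usually returns a deterministic automaton, so learning a language also provides a way to process it one letter at a time. Distributional learning of context-free languages appeared to give this up. Following Harris (1954), Clark and Eyraud (2007) called a language *substitutable* if strings that share one context share all contexts. They learned the context-free languages of this kind by recovering the syntactic congruence, which they proposed as an alternative to recovering the configurations of a pushdown automaton.

Their hypothesis allows every bracketing of every observed sentence, and so calls for a general context-free parser. They also gave a more compact reduction system, with the warning that parsing with it may take exponential time. Finally, they conjectured that every substitutable context-free language has an NTS grammar, that is, a grammar whose rules may be applied backwards without producing new sentential forms. This would imply that the languages are deterministic (Boasson and Sénizergues, 1985).

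Determinism alone would be of little use to a learner. The size of the smallest deterministic pushdown automaton for a deterministic language has no recursive bound in terms of the size of a grammar for it (Valiant, 1976). What matters is whether a *small* deterministic parser exists, and whether it can be found from examples.

We answer both questions positively. Let $G$ be a grammar for a substitutable language $L$. Its *thickness* is the least $t$ such that every non-terminal derives a string of length at most $t$. We prove the following.

1. $L$ is accepted by a real-time deterministic pushdown automaton of size polynomial in the size and thickness of $G$.
2. Such an automaton can be computed in polynomial time from any sample of $L$ that contains Clark and Eyraud's characteristic set. On every other sample of $L$, the computed automaton accepts a subset of $L$.

So learning a deterministic parser, or a grammar with one tree per sentence, needs no examples beyond those that Clark and Eyraud already require. We do not decide their NTS conjecture. Section 6 shows, however, that having a small NTS grammar does not in general imply statement 1.

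The automaton keeps a string congruent to its input, cut into blocks, and rewrites only the right-hand end. The difficulty is to ensure that nothing left deep in the stack ever needs rewriting. We push a block only when it is too complex to be completed to a sentence by three substrings of the sample. A parse tree argument shows that such a block can be left alone until the material above it becomes congruent to a substring of the sample. Substitutability ensures that only polynomially many blocks are needed.

## 2. Definitions

We write $\Sigma$ for a finite alphabet, $\lambda$ for the empty string, and $Sub(L)$ for the set of nonempty substrings of members of $L$. The order $\prec$ compares strings first by length and then lexicographically. It is preserved by concatenation on either side. A pair $(l,r)$ is a *context* of $u$ in $L$ if $lur\in L$, and $u\equiv_L v$ means that $u$ and $v$ have the same contexts.

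**Definition 1 (Grammar)** *A grammar $G=\langle\Sigma,V,P,I\rangle$ has non-terminals $V$, start symbols $I\subseteq V$, and productions $N\to\alpha$ with $N\in V$ and $\alpha\in(\Sigma\cup V)^+$. Its size is $\|G\|=\sum_{N\to\alpha}(1+|\alpha|)$.*

We assume that the language $\mathcal L(G)$ is nonempty and that every non-terminal is used in the derivation of some sentence. A *yield* of a symbol is a terminal string derived from it. Let $w(X)$ be the least yield of $X$, and put $w(X_1\cdots X_m)=w(X_1)\cdots w(X_m)$. Each non-terminal $N$ has a production $N\to\alpha$ with $w(N)=w(\alpha)$. The thickness is $t(G)=\max_{N\in V}|w(N)|$.

To cover the known extensions of substitutability with one proof, we allow strings to carry a finite amount of type information, as in Yoshinaka (2015) and Kuriyama (2014).

**Definition 2 (Substitutability)** *A typing is a homomorphism $h$ from $\Sigma^*$ to a finite monoid $H$ such that only $\lambda$ has type $h(\lambda)$. A language $L$ is $h$-substitutable if $u\equiv_L v$ whenever $h(u)=h(v)$ and $u,v$ have a common context in $L$. A grammar is typed if, for each non-terminal, all its yields have the same type.*

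The *trivial typing* has two types, empty and nonempty. Every grammar is typed for it, and we call the corresponding languages *substitutable*. Clark and Eyraud's definition, read literally, also compares $\lambda$ with nonempty strings. That reading gives a subclass, so our results cover it too.

Given $L$ and $h$, write $u\sim v$ if $h(u)=h(v)$ and $u\equiv_L v$. This is a congruence of $\Sigma^*$. The least member of the class of $u$ is its *normal form*, and $u$ is *normal* if it equals its normal form.

**Lemma 3** *Let $G$ be a typed grammar for an $h$-substitutable language $L$.*

1. *Substrings of normal strings are normal.*
2. *Every yield $u$ of a non-terminal $N$ satisfies $u\sim w(N)$. If $u$ is normal, then $u=w(N)$.*
3. *If $lur\in L$, the normal form of $u$ is the least $v$ with $h(v)=h(u)$ and $lvr\in L$.*

**Proof** Replacing a substring by a smaller equivalent one gives a smaller equivalent string, which proves the first part. Two yields of $N$ have the same type and a common context, so they are equivalent. A normal yield is then the least yield. Finally, the strings $v$ described in the third part are exactly the members of the class of $u$. ■

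**Definition 4 (Real-time automaton)** *A real-time deterministic pushdown automaton, or real-time automaton for short, has a finite set of states $Q$, an initial state, a set of final states, a finite stack alphabet $\Gamma$, and a partial function*
$$\delta:Q\times\Sigma\times(\Gamma\cup\{\bot\})\to Q\times\Gamma^*.$$
*It starts with an empty stack. If $\delta(q,a,Z)=(q',\beta)$, then in state $q$ with top symbol $Z$ it reads $a$, enters $q'$ and replaces $Z$ by $\beta$. The case $Z=\bot$ applies when the stack is empty, and the stack then becomes $\beta$. An input is accepted if its run ends in a final state with an empty stack.*

The top of the stack is written on the right. The size of the automaton is $|Q|+|\Gamma|$ plus the sum of $1+|\beta|$ over its transitions. Acceptance by final state alone can be arranged by marking the bottom symbol and recording in the state whether the stack is empty.

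An automaton is *unit-step* if each move changes the stack height by at most one. An automaton of size $s$ can be made unit-step in polynomial time, with the same states and at most $s$ stack symbols. Take as new symbols the nonempty prefixes of the strings $\beta$. To simulate a move, replace the top symbol $\langle\gamma Z\rangle$ by $\langle\gamma\rangle\langle\beta\rangle$, or push $\langle\beta\rangle$ if the stack is empty, omitting any symbol whose string is empty.

### 2.1 Learning

A learner reads an infinite sequence that lists exactly the members of $L$, and outputs a hypothesis after each one. It *identifies $L$ in the limit* if, on every such sequence, its hypotheses are eventually constant and correct. We use Clark and Eyraud's characteristic set and account for its total length by means of thickness. The size of a sample $C$ is $\|C\|=\sum_{u\in C}|u|$.

**Definition 5 (Characteristic set)** *For each non-terminal $N$ of $G$, fix a shortest pair of terminal strings $(l_N,r_N)$ such that a start symbol derives $l_NNr_N$. Put*
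$$CS(G)=\{\,l_N\,w(\alpha)\,r_N : N\to\alpha\in P\,\}.$$

Every non-terminal can be reached along a path that repeats no production, so $|l_Nr_N|\le\|G\|\,t(G)$. Hence $\|CS(G)\|\le 2\|G\|^2t(G)$. Standard shortest-derivation computations produce $CS(G)$ in time polynomial in $\|G\|$ and $t(G)$.

## 3. Algorithm

The input is a finite nonempty sample $C\subseteq\Sigma^+$ and a typing, given by a multiplication table and the types of the letters. We take $\Sigma$ to consist of the letters that occur in $C$.

The first stage is Clark and Eyraud's construction, with types added. Join two members of $Sub(C)$ by an edge if they have the same type and a common context in $C$. Let $\lceil u\rceil$ be the connected component of $u$. The grammar $\hat G$ has these components as non-terminals, start symbols $\lceil s\rceil$ for $s\in C$, and productions
$$\lceil uv\rceil\to\lceil u\rceil\lceil v\rceil\quad(u,v\ne\lambda,\ uv\in Sub(C)),\qquad \lceil a\rceil\to a\quad(a\in\Sigma).$$
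By induction, $\lceil u\rceil$ derives $u$, and all its yields have type $h(u)$. So $\hat G$ is a typed grammar in Chomsky normal form, with at most $\|C\|^2$ non-terminals and thickness at most $\|C\|$. Its language $\hat L$ contains $C$.

The next lemma is due to Clark and Eyraud, and in typed form to Yoshinaka and Kuriyama. We include the short argument.

**Lemma 6** *Let $G$ be a typed grammar for an $h$-substitutable language $L$, and let $C\subseteq L$. Then $\hat L\subseteq L$, with equality if $CS(G)\subseteq C$.*

**Proof** Members of one component are equivalent under $\sim$. By induction on derivations, every yield of $\lceil u\rceil$ is equivalent to $u$, so $\hat L\subseteq L$.

Suppose that $CS(G)\subseteq C$, and let $N\to X_1\cdots X_m$ be a production. The strings $w(N)$ and $w(X_1\cdots X_m)$ have the same type and share the context $(l_N,r_N)$ in $C$. Hence $\lceil w(N)\rceil$ derives $\lceil w(X_1)\rceil\cdots\lceil w(X_m)\rceil$. Also $w(S)\in C$ for each start symbol $S$, so $\hat G$ simulates every derivation of $G$. ■

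### 3.1 Constructing the Automaton

We use $\hat G$ to test membership in $\hat L$ and to compute two partial functions.

- $\mathrm{fill}(l,r,\tau)$ is the least $v$ with $h(v)=\tau$ and $lvr\in\hat L$.
- $\mathrm{red}(u)$ is $\mathrm{fill}(l,r,h(u))$, where $lur$ is the least member of $\hat L$ containing $u$, and $l$ is as short as possible. It is undefined if no member of $\hat L$ contains $u$.

Let $K=Sub(C)\cup\{\lambda\}$. Omitting undefined values, put
$$
\begin{aligned}
F&=\{\mathrm{red}(x):x\in K\},\\
A&=\{\lambda\}\cup\{\mathrm{fill}(xy,z,\tau),\ \mathrm{fill}(x,yz,\tau):x,y,z\in K,\ \tau\in H\},\\
\Gamma&=\{B\in\Sigma^+\setminus A:\text{every proper prefix of }B\text{ is in }A\},\\
Q&=A\cup\{Bp:B\in\Gamma,\ p\in F\}.
\end{aligned}
$$
Note that $\lambda\in F$. We call the members of $\Gamma$ *blocks*. A string has at most one block as a prefix, namely its shortest prefix outside $A$.

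The automaton $M(C)$ has states $Q$, stack alphabet $\Gamma$, initial state $\lambda$ and final states $Q\cap\hat L$. Algorithm 1 gives its transitions. A transition is undefined if it requires an undefined value of $\mathrm{red}$.

**Algorithm 1: The transition $\delta(q,a,Z)$**

```
v ← red(qa)
if Z = ⊥ then
    β ← the empty sequence
else if v ∈ F then                      // reopen the top block
    v ← red(Zv);  β ← the empty sequence
else                                    // keep the top block
    β ← the one-symbol sequence Z
while v = Bp for some B ∈ Γ and p ∉ F do
    append B to β;  v ← p
return (v, β)
```

When the loop ends, either $v=Bp$ with $B\in\Gamma$ and $p\in F$, or $v$ has no block as a prefix and so lies in $A$. Thus $v\in Q$, and $M(C)$ is a real-time automaton for every sample.

Algorithm 2 turns this construction into a learner.

**Algorithm 2: The learner**

```
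C ← ∅;  M ← an automaton for the empty language
for each example s do
    add s to C
    if M rejects s then
        M ← M(C)
        if M rejects some member of C then
            M ← the prefix tree automaton of C
    output M
```

### 3.2 Examples

**Example 1** Let $L=\{a^ncb^n:n\ge0\}$ and $C=\{c,acb\}$, with the trivial typing. Then $F=\{\lambda,a,b,c,ac,cb\}$. The strings $a$, $aa$ and $aac$ are in $A$, while $aaa$ is a block. On input $a^5cb^5$ the states after successive letters are as follows, with the stack shown in brackets when it is nonempty:
$$a,\ \ aa,\ \ aaa,\ \ aaaa,\ \ [aaa]\,aa,\ \ [aaa]\,aac,\ \ aaaac,\ \ aaac,\ \ aac,\ \ ac,\ \ c.$$
The first $b$ reduces the state to $ac\in F$, so the block is reopened.

**Example 2** The language $\{b^iac^jde^{i+j}:i,j\ge0\}$ is substitutable, and $ba\sim ac$. With $a\prec b$, the string $b^n$ is normal, but the normal form of $b^na$ is $ac^n$. One letter can therefore change every position of the normal form. This is why $M(C)$ does not try to keep its whole stack normal.

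### 3.3 Polynomial Time

We need the values of $\mathrm{fill}$, and the contexts used by $\mathrm{red}$, to be short on every sample.

**Lemma 7** *Let $G$ be a typed grammar in Chomsky normal form with $n$ non-terminals and thickness $t$. Suppose that $x_0a_1x_1\cdots a_mx_m\in\mathcal L(G)$, where the $a_i$ are letters. Then $\mathcal L(G)$ contains a string $y_0a_1y_1\cdots a_my_m$ of length at most $3(m+1)|H|^2nt$, with $h(y_i)=h(x_i)$ for all $i$.*

**Proof** For $m=0$, take the least yield of a start symbol that derives $x_0$. Otherwise take a shortest sentence of the required form and types, and a parse tree for it. Call a non-terminal node *marked* if it dominates one of the distinguished letters $a_i$. Marked nodes that dominate the same distinguished letters form a path, and there are at most $2m-1$ such paths.

Each boundary between letters, and each end of the sentence, lies in or at an end of exactly one $y_i$. Label it with the type of the part of $y_i$ that precedes it. Suppose that two nodes on one path have the same non-terminal, the same label at their left ends and the same label at their right ends. Replacing the upper subtree by the lower one then shortens the sentence and preserves every $h(y_i)$, which is impossible. So each path has at most $|H|^2n$ nodes.

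A marked node has at most one unmarked non-terminal child. The yield of that child has length at most $t$, since replacing it by a least yield preserves types. The sentence therefore has length at most $m+(2m-1)|H|^2nt$. ■

Apply the lemma to $\hat G$. For $\mathrm{fill}$, distinguish the letters of $l$ and $r$. For $\mathrm{red}$, distinguish those of $u$. Empty gaps stay empty, because only $\lambda$ has type $h(\lambda)$. In both cases we seek the least string in the intersection of $\hat L$ with the language of a finite automaton of polynomial size, and the lemma bounds its length. Dynamic programming over lengths in the product grammar finds it, or shows that there is none, in polynomial time.

With $\kappa=|K|\le\|C\|^2+1$ we have
$$|F|\le\kappa,\qquad |A|\le1+2|H|\kappa^3,\qquad |\Gamma|\le|\Sigma||A|,\qquad |Q|\le(1+|\Sigma|\kappa)|A|.$$
All strings in these sets have polynomial length. Since $|\mathrm{red}(u)|\le|u|$, each transition writes polynomially many blocks. Hence the whole transition table of $M(C)$ can be built in time polynomial in $\|C\|$ and $|H|$.

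## 4. Proof

We can now state the main theorem. For substitutable languages, $|H|=2$ and $G$ may be any grammar for $L$.

**Theorem 8** *Let $G$ be a typed grammar for an $h$-substitutable language $L$. For every finite nonempty $C\subseteq L$, the real-time automaton $M(C)$ is computable in time polynomial in $\|C\|$ and $|H|$, and accepts a subset of $L$. If $CS(G)\subseteq C$, it accepts exactly $L$. Consequently:*

1. *A real-time automaton for $L$ can be computed from $G$ and $h$ in time polynomial in $\|G\|$, $t(G)$ and $|H|$.*
2. *Algorithm 2 identifies $L$ in the limit, with polynomial update time and hypotheses consistent with the data.*

The time bound was proved in Section 3.3. We prove the two inclusions separately.

### 4.1 The Automaton Accepts Only Sentences

A configuration with stack $B_1,\dots,B_n$ and state $q$ *spells* the string $B_1\cdots B_nq$.

**Lemma 9** *Let $C\subseteq L$. If $M(C)$ has read $u$, its configuration spells a string equivalent to $u$ under $\sim$. In particular, $M(C)$ accepts only members of $L$.*

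**Proof** When $\mathrm{red}(v)$ is defined, it has the type of $v$ and shares a context with $v$ in $\hat L\subseteq L$. So $\mathrm{red}(v)\sim v$. A move appends the input letter to the spelled string, and then applies $\mathrm{red}$ to a suffix once or twice. The loop does not change the spelled string. The first claim follows by induction. If $u$ is accepted in state $q$, then $u\sim q\in\hat L\subseteq L$, so $u\in L$. ■

### 4.2 The Automaton Accepts Every Sentence

From now on assume $CS(G)\subseteq C\subseteq L$, so that $\hat L=L$.

**Definition 10 (Familiar and anchored strings)** *A string $u$ is familiar if $u\sim f$ for some $f\in K$. It is anchored if $u=\lambda$, or if there are $x,y,z\in K$ with $xyuz\in L$ or $xuyz\in L$.*

Both properties depend only on the class of $u$ under $\sim$. By Lemma 3, $\mathrm{red}$ computes normal forms on $Sub(L)\cup\{\lambda\}$. Moreover, $F$ is the set of normal familiar strings, and $A$ is the set of normal anchored strings.

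Every sentence is familiar, since it is equivalent to $w(S)\in C$ for some start symbol $S$. Our aim is to show that the spelled string is unfamiliar whenever the stack is nonempty.

#### 4.2.1 Cuts in Normal Strings

The first lemma says that any cut in a normal substring of a sentence is joined, by a familiar string, to a point at or beyond one end of that substring.

**Lemma 11** *Let $v=v_1v_2$ be normal, with $v_1$ and $v_2$ nonempty, and let $lvr\in L$. Then $l'v_1$ is familiar for some suffix $l'$ of $l$, or $v_2r'$ is familiar for some prefix $r'$ of $r$.*

**Proof** If $l=r=\lambda$, then $v$ is a normal yield of a start symbol $S$. So $v=w(S)\in C$ and $v_1\in K$.

Otherwise fix a parse tree of $lvr$ in $G$. Say that a node *crosses the cut* if it dominates both the last letter of $v_1$ and the first letter of $v_2$. The root crosses the cut, and its span is not contained in the displayed occurrence of $v$. Take the lowest node with these two properties. Let $N\to X_1\cdots X_m$ be its production, and write its yield as $y_1y_2$, divided at the cut.

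Each child $X_i$ has a yield equivalent to $w(X_i)$. At most one child crosses the cut. If one does, its span lies inside $v$ by the choice of the node. Its yield is then normal, and so *equals* $w(X_i)$ by Lemma 3. In either case, $y_1$ is equivalent to a prefix of $w(X_1\cdots X_m)$ and $y_2$ to a suffix of it. That string occurs in $CS(G)$, so both $y_1$ and $y_2$ are familiar.

The span of the chosen node extends beyond $v$ on at least one side. If it does so on the left, then $y_1=l'v_1$ for a suffix $l'$ of $l$. If it does so on the right, then $y_2=v_2r'$ for a prefix $r'$ of $r$. ■

When a block is pushed, it forms a normal string together with the material above it. Later input may destroy this property. The next definition records what survives.

**Definition 12 (Safe string)** *A string $s$ is safe above $B$ if there are strings $p$ and $u$ such that $Bp$ is normal, $s\sim pu$, and $pu'$ is unfamiliar for every prefix $u'$ of $u$, including $\lambda$ and $u$.*

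Safety depends only on the class of $s$. Two further facts follow directly from the definition.

- **(S1)** If $Bp$ is normal and $p$ is unfamiliar, then $p$ is safe above $B$.
- **(S2)** If $s$ is safe above $B$, $a$ is a letter and $sa$ is unfamiliar, then $sa$ is safe above $B$.

**Lemma 13** *Suppose that $B$ is not anchored. If $s$ is familiar, or if $s$ is safe above $B$, then $Bs$ is unfamiliar.*

**Proof** Suppose that $Bs$ is familiar. Every member of $K$ has a context in $C$, and both halves of that context lie in $K$. So there are $l,r\in K$ with $lBsr\in L$.

If $s$ is familiar, say $s\sim f\in K$, then $lBfr\in L$. This makes $B$ anchored, a contradiction.

If $s$ is safe above $B$, take $p$ and $u$ as in Definition 12. The string $B$ is nonempty because it is not anchored, and $p$ is nonempty because it is unfamiliar. Apply Lemma 11 to the normal string $Bp$ in the sentence $l\cdot Bp\cdot ur$, with the cut after $B$. There are three cases.

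1. *$l'B$ is familiar for a suffix $l'$ of $l$.* Then $xl'Bz\in L$ for some $x,z\in K$. Since $l'\in K$, the string $B$ is anchored.
2. *$pu'$ is familiar for a prefix $u'$ of $u$.* This contradicts the choice of $p$ and $u$.
3. *$pur'$ is familiar, where $r=r'r''$.* Let $pur'\sim f\in K$. Then $lBfr''\in L$. Since $l,f,r''\in K$, the string $B$ is anchored.

Each case is impossible. ■

#### 4.2.2 The Stack Invariant and Convergence

**Lemma 14** *In every reachable configuration of $M(C)$, with stack $B_1,\dots,B_n$ and state $q$, no $B_i$ is anchored, and $s_i=B_{i+1}\cdots B_nq$ is safe above $B_i$ for $1\le i\le n$.*

**Proof** The initial stack is empty. Suppose that the claim holds before a move that reads $a$. Let $B_1,\dots,B_j$ be the old blocks that remain on the stack. Thus $j=n-1$ if the top block is reopened, and $j=n$ otherwise.

*Old blocks.* Suppose that $j\ge1$. We first check that $s_ja$ is unfamiliar. If $j=n$, then $s_ja=qa$, which is unfamiliar because the test $v\in F$ failed. If $j=n-1$, then $qa$ is familiar, so $s_ja=B_nqa$ is unfamiliar by Lemma 13.

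Now work down the stack. Once $s_ia$ is known to be unfamiliar, (S2) shows that it is safe above $B_i$. If $i>1$, Lemma 13 then shows that $s_{i-1}a=B_is_ia$ is unfamiliar. Hence $s_ia$ is safe above $B_i$ for every $i\le j$. The move rewrites only the material above $B_j$. So the string above $B_i$ after the move is equivalent to $s_ia$, and is safe as well.

*New blocks.* The string $v$ is normal on entry to the loop, and so are all its substrings. When the loop splits $Bp$ and pushes $B$, we have $B\notin A$ and $p\notin F$. Therefore $B$ is not anchored and $p$ is unfamiliar. By (S1), $p$ is safe above $B$, and $p$ is the string spelled above $B$ at the end of the move. ■

**Proof of Theorem 8** By Lemma 9, $M(C)$ accepts a subset of $L$. Assume that $CS(G)\subseteq C$, and run $M(C)$ on a sentence $s\in L$.

At each move, every argument of $\mathrm{red}$ is a nonempty suffix of a string equivalent to a prefix of $s$. It therefore lies in $Sub(L)$, and the move is defined. At the end, the configuration spells a string equivalent to $s$, which is familiar. If the stack were nonempty, this string would be $B_1s_1$, which is unfamiliar by Lemmas 14 and 13. So the stack is empty. The state is then equivalent to $s$, and is final. Hence $M(C)$ accepts $L$.

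The first consequence follows by taking $C=CS(G)$. For the second, every hypothesis of Algorithm 2 accepts all examples seen so far and nothing outside $L$. A correct hypothesis is never changed. Consider a time at which the examples include $CS(G)$. If the current hypothesis is incorrect, it rejects some sentence not yet seen, so a later example causes a rebuild. The rebuilt hypothesis is correct. ■

## 5. Unambiguous Grammars

The automaton can be turned back into a grammar that gives each sentence a single structure.

**Corollary 15** *Let $G$ be a typed grammar for an $h$-substitutable language $L$. From $h$ and any finite sample $C$ with $CS(G)\subseteq C\subseteq L$, one can do each of the following in time polynomial in $\|C\|$ and $|H|$, and in the second case also in $n$:*

1. *construct an unambiguous grammar for $L$ in Greibach normal form;*
2. *count the sentences of length $n$;*
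3. *decide whether $L$ is regular.*

**Proof** Make $M(C)$ unit-step and apply the usual triple construction (Hopcroft and Ullman, 1979). The non-terminal $[q,Z,q']$ derives the inputs that remove $Z$ from the stack while leading from $q$ to $q'$. The non-terminal $[q]$ derives the inputs accepted from $q$ with an empty stack. A transition $\delta(q,a,Z)=(p,\beta)$ gives the following productions, for all states $p',p''$.

| $Z$ | $\beta$ | Production |
|---|---|---|
| stack symbol | empty | $[q,Z,p]\to a$ |
| stack symbol | $Y$ | $[q,Z,p']\to a\,[p,Y,p']$ |
| stack symbol | $Y'Y$ | $[q,Z,p'']\to a\,[p,Y,p']\,[p',Y',p'']$ |
| $\bot$ | empty | $[q]\to a\,[p]$ |
| $\bot$ | $Y$ | $[q]\to a\,[p,Y,p']\,[p']$ |

In the last two rows, add a copy of the production without its last symbol whenever that symbol names a final state. The start symbol is $[q_0]$, where $q_0$ is the initial state. Remove useless non-terminals. Leftmost derivations of sentences correspond bijectively to accepting runs, so the grammar is unambiguous. Counting its derivations of strings of length $n$, by dynamic programming, counts the sentences.

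For the last part, we show that $L$ is regular exactly when the stack height is bounded over accepting runs. If it is bounded, a finite automaton simulates these runs. Conversely, if $L$ is regular, there is a constant $c$ such that every prefix of a sentence has a completion of length at most $c$. Each move lowers the height by at most one and acceptance requires an empty stack, so the height never exceeds $c$.

In a leftmost derivation, the triples in the sentential form correspond to the symbols on the stack. Draw an edge from the left side of each production to each non-terminal occurrence on its right side. The height is unbounded exactly when some cycle uses an occurrence that is not last in its production. This is a graph reachability test. ■

## 6. Scope of the Theorem

### 6.1 Examples Requiring Large Automata

Thickness has to appear in a bound on the data, since a small grammar may have only exponentially long sentences. It also has to appear in the bound on the automaton.

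**Proposition 16** *There are substitutable languages $L_n$ with grammars of size $O(n)$ for which every real-time automaton has size $2^{\Omega(n)}$.*

**Proof** Let $m=2^n$ and
$$L_n=\{a^{mj}c\,b^je:j\ge0\}\cup\{a^{(m+1)j}c'b^je':j\ge0\}.$$
Repeated doubling gives a grammar of size $O(n)$.

To check substitutability, let nonempty strings $u,v$ share a context. If the context contains the centre letter $c$ or $c'$, it determines the sentence, so $u=v$. If it contains neither the centre letter nor the last letter, then $u$ and $v$ contain both, and each has only this context. In the remaining case, $u=a^icb^j$ and $v=a^{i'}cb^{j'}$ with $i-mj=i'-mj'$, or likewise with $c'$ and $m+1$. This common value determines their contexts.

Take a real-time automaton of size $s$ for $L_n$, make it unit-step, and run it on a long string of $a$'s. For $1\le j<m$, let $\mu_j$ be the least stack height at times $jm,\dots,jm+j$. Let $p_j\le jm$ be the last time up to $jm$ at which the height is at most $\mu_j$. Because steps are of size at most one, the height at $p_j$ is exactly $\mu_j$. It stays at least $\mu_j$ until time $jm+j$.

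Suppose that $i<j$ and $p_i=p_j$. Then $\mu_i=\mu_j$, and this height occurs at some time between $im$ and $im+i<jm$. Hence $p_j\ge im\ge p_i$, so the common value is $im$. It follows that no three indices share a value. There are thus at least $(m-1)/2$ distinct values $p_j$, all less than $m(m+1)$.

In the accepting run on $a^{mj}cb^je$, consider the segment from time $p_j$ until the height first falls below $\mu_j$, or until the end if $\mu_j=0$. This segment reads $c$. Its *trace* consists of its first state, its first top symbol or $\bot$, and its last state. If indices $i$ and $j$ have the same trace, the segment for $i$ can replace the segment for $j$. The automaton then accepts a string beginning with $a^{p_j+mi-p_i}c$, so $p_i\equiv p_j\pmod m$.

In the same way, equal traces in the runs on $a^{(m+1)j}c'b^je'$ imply $p_i\equiv p_j\pmod{m+1}$. By the Chinese remainder theorem, the two traces together determine $p_j$. There are at most $(s+1)^3$ traces, so $(s+1)^6\ge(m-1)/2$. ■

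### 6.2 Neighbouring Language Classes

For $k,\ell\ge0$, the *window typing* gives $\lambda$ and each string shorter than $k+\ell$ a type of its own. It types every other string by its first $k$ and last $\ell$ letters. The languages substitutable for this typing are the $k,\ell$-substitutable languages of Yoshinaka (2008); see Kuriyama (2014, Proposition 3.3).

**Corollary 17** *Fix $k$ and $\ell$. If any grammar $G$ generates a $k,\ell$-substitutable language $L$, then $L$ has a real-time automaton and an unambiguous grammar of size polynomial in $\|G\|$ and $t(G)$. Such representations can be computed in polynomial time from any sample of $L$ that contains a characteristic set of that polynomial size.*

**Proof** The window typing has polynomially many types. By Theorem 8 and Corollary 15, it is enough to find a typed grammar of polynomial size and thickness.

Convert $G$ to Chomsky normal form, which keeps both quantities polynomial. Split each non-terminal according to the type of its yield, and remove useless symbols. The result is typed and has polynomial size.

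To bound its thickness, take a yield of length at least $k+\ell$ of a non-terminal $N$ of the grammar before splitting. Apply Lemma 7 with start symbol $N$ and the trivial typing, distinguishing the first $k$ and last $\ell$ letters. This gives a yield of $N$ of polynomial length with the same window type. ■

A grammar is NTS if $N\Rightarrow^*\beta$ and $N'\Rightarrow^*\alpha\beta\gamma$ imply $N'\Rightarrow^*\alpha N\gamma$, for all strings $\alpha,\beta,\gamma$ of terminals and non-terminals. The size bound of Theorem 8 fails for such grammars, even when their languages are regular.

**Proposition 18** *There are NTS grammars of size $O(n^2)$ and thickness $2$ whose languages require real-time automata of size $2^{\Omega(n)}$.*

**Proof** For $1\le i,j\le n$, take the productions $S\to\#X_i$, $X_i\to b_i$, and $X_i\to a_jX_i$ when $j\ne i$. A substring of a sentential form that is derivable from $X_i$ is a suffix ending in $X_i$ or $b_i$. Replacing it by $X_i$ gives a form from the same derivation. A substring derivable from $S$ is a whole sentential form of $S$. So the grammar is NTS.

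For $T\subseteq\{1,\dots,n\}$, let $u_T$ be $\#$ followed by the letters $a_j$ with $j\in T$. Then $u_Tb_i$ is a sentence exactly when $i\notin T$. Acceptance after one more letter depends only on the state, the top symbol, and whether that symbol is alone on the stack. The $2^n-1$ proper subsets $T$ must differ in this information, so $|Q|(2|\Gamma|+1)\ge2^n-1$. ■

## 7. Discussion

For substitutable context-free languages, learning the congruence and learning a deterministic pushdown automaton need only the same characteristic set. The states and stack symbols can themselves be taken to be congruence classes. The learner never has to decide which substrings are constituents of the target grammar, and an unambiguous bracketing is obtained afterwards from the automaton. That bracketing depends on the sample, and we make no claim that it agrees with a linguistic analysis.

### 7.1 Related Work

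The hypothesis grammar and the characteristic set are those of Clark and Eyraud (2007). Their extensions to windows and types are due to Yoshinaka (2008, 2015) and Kuriyama (2014). Clark (2013) learns a canonical grammar for a subclass of the substitutable context-free languages. His aim is convergence to a fixed set of trees, whereas ours is a deterministic recogniser for the whole class.

Angluin (1982) learns deterministic finite automata for reversible languages, the regular counterpart of substitutability. Theorem 8 carries the determinism of her hypotheses over to the context-free case. Yokomori (2003) learns very simple grammars, which can also be parsed in real time. There, determinism is part of the definition of the grammars. Here it follows from a condition on the language.

Lemma 11 has two antecedents. Muller and Schupp (1983) used parse trees to triangulate closed paths in the Cayley graph of a context-free group, and the lemma is a version of that idea without inverses. Autebert and Boasson (1992) and Kanazawa and Kappé (2018) analysed parses of irreducible strings in order to decide equivalence of pre-NTS and congruential grammars. In particular, Kanazawa and Kappé use the fact that a constituent inside an irreducible string is a least yield. Their deterministic automata recognise irreducible contexts of a fixed string, and they leave determinism of the languages themselves as a question. Our step from irreducible strings to arbitrary input rests on Definition 12 and Lemma 13.

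The polynomials obtained here have high degree, although Algorithm 1 can be evaluated on demand without storing its table. We do not know the best exponents, or whether polynomial size can be achieved for all congruential grammars once moves without input are allowed. Whether every substitutable context-free language has an NTS grammar is not settled by our results.
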